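\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{remm}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{A phase transition for spectral estimation near the pole of a long memory Gaussian process sampled at unobserved Poisson times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A continuous-time stationary Gaussian process with spectral density $|x|^{-2d}\phi(|x|)$, $0<d<1/2$, is observed at $n$ Poisson times of rate one. The times are not recorded. We assume that the variance is bounded and that $\phi$ is nonincreasing and lies in a H\"older ball of order $s\ge1$. We find the exact order of the minimax error for $\phi(\lambda)$ at the frequencies $\lambda=n^{-a}$, $0<a<1/(2s+1)$. For $a\ge 1/(4s+2)$ it is $n^{-s/(2s+1)}$, as if the times were recorded. For $a<1/(4s+2)$ it is $(\lambda^2/\log n)^s$. The lower bound covers all estimators, including those that exploit the non-Gaussianity of the sample. At a fixed small frequency we show that the error is logarithmic, but we do not determine its exponent.
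\end{abstract}

\section{Introduction}
In some time series the order of the measurements is known and their dates are not. Climate archives with an uncertain chronology are one example, and mobile sensors that do not know their position are another (see \citealp{Kumar}). A natural model is a continuous-time process read at the points of an unobserved renewal process.

Under Poisson sampling, the covariances of the sample determine the spectrum of the initial process \citep{SS}. For short memory processes, \citet{M78} studied kernel estimators that use the sampling times, and \citet{M80} constructed consistent orthogonal series estimators that do not, with upper bounds on their error. \citet{BB} treated Gaussian processes with stationary increments when the times are recorded.

For long memory and unobserved times, \citet{PRV} showed that sampling destroys joint Gaussianity. \citet{OPR} expressed the spectral density $f_Y$ of the sample as a Poisson integral of the initial spectral density $f_X$. For Poisson sampling they proved that $f_Y(\lambda)$ approximates $f_X(\lambda)$ near zero, with a relative error of order $\lambda^{2d}$. They went on to estimate the memory parameter and the long run variance consistently. Later work by \citet{OP24,OP26} deals with partial sums. These inferential results all concern the frequency zero.

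We ask how much the approximation of $f_X$ by $f_Y$ can be improved, and how far from zero the sampling times can be dispensed with. In the Gaussian model of \citet{OPR}, with H\"older smoothness $s\ge1$, Theorem~\ref{main} answers both questions at the frequencies $\lambda=n^{-a}$, $0<a<1/(2s+1)$. Losing the times leaves the rate unchanged up to the frequency $n^{-1/(4s+2)}$. Beyond it, the best error relative to $\lambda^{-2d}$ has exact order $(\lambda^2/\log n)^s$. We know of no published minimax lower bound for spectral estimation that accounts for the loss of the times.

The lower bound is the main difficulty. Sampling damps an oscillation of the covariance $\sigma_X$, of frequency $\lambda$ and located at lag $\tau$, by a factor of about $e^{-\lambda^2\tau/2}$. This resembles supersmooth deconvolution \citep{Fan} and the estimation of Poisson mixtures \citep{Zhang,CG}. But the observations here are dependent, and their law is not determined by their covariances. For instance $\cov(Y_1^2,Y_{j+1}^2)=2\E\sigma_X^2(T_j)$, in which the square of the oscillation survives. We therefore have to control the whole likelihood.

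The model is as follows. We observe
\[
Y_j=X_{T_j},\qquad j=1,\dots,n.
\]
Fix $0<d<1/2$, $s\ge1$ and $C_0>0$, and let $s_0$ be the largest integer strictly less than $s$. We assume throughout:
\begin{itemize}
\item[$H_X$:] $X$ is a zero-mean stationary Gaussian process with covariance $\sigma_X(t)=\int e^{ixt}f_X(x)dx$.
\item[$H_T$:] $(T_j)$ is a Poisson process of rate 1, independent of $X$, with $T_0=0$.
\item[$H_s$:] $f_X(x)=|x|^{-2d}\phi(|x|)$ and $\int f_X\le C_0$. The function $\phi$ is nonincreasing on $[0,\infty)$, tends to $0$ at infinity, and is positive and right differentiable at $0$. Moreover $|\phi^{(j)}|\le C_0$ for $0\le j\le s_0$, and $|\phi^{(s_0)}(x)-\phi^{(s_0)}(y)|\le C_0|x-y|^{s-s_0}$.
\end{itemize}
Condition $H_s$ is condition $H_f$ of \citet{OPR} together with uniform bounds. Let $\F$ be the set of spectral densities satisfying it. We study
\[
R_n(\lambda)=\inf_{\hat f}\sup_{f_X\in\F}\lambda^{2d}\,\E|\hat f-f_X(\lambda)|,
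\]
where $\hat f$ is any measurable function of $Y_1,\dots,Y_n$. We write $R_n^T(\lambda)$ for the same quantity when $\hat f$ may also use $T_1,\dots,T_n$. The positive constants $C,c$ may change from line to line. They depend only on $d,s,C_0$, and on the exponents $a,\gamma$ where these appear.

Section~\ref{s2} constructs an estimator and bounds its risk. Section~\ref{s3} constructs spectral densities that the sample cannot distinguish. Section~\ref{s4} derives the minimax rates. Three technical lemmas are proved in the Appendix.

\section{Spectral estimation from the sampled process}\label{s2}
We first need uniform versions of two estimates of \citet{OPR}. The second one follows their Lemma 1 and Corollary 2.

\begin{Lem}\label{unif}
For $f_X\in\F$, $0<|x|\le\pi$ and $j\in\mathbb Z$,
\[
f_Y(x)\le C|x|^{-2d},\qquad \varsigma_j:=\var(\sigma_X(T_{|j|}))^{1/2}\le C(1+|j|)^{d-1}.
\]
\end{Lem}
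\begin{proof}
By Proposition 1 of \citet{OPR},
\[
f_Y(x)=\frac1{2\pi}\int\frac{y^2f_X(y)}{(y-\sin x)^2+(1-\cos x)^2}\,dy .
\]
For $|y|\ge2|x|$ the integrand is at most $4f_X(y)$. Elsewhere the numerator is at most $C|x|^{2-2d}$, and the inverse of the denominator has integral $\pi/(1-\cos x)\le Cx^{-2}$. This proves the first bound.

Since $\phi$ is Lipschitz, bounded and monotone, $x^{-2d}(\phi(0)-\phi(x))$ has total variation at most $C$ on $(0,\infty)$ and vanishes at both ends. An integration by parts gives
\[
|\sigma_X(t)-2\phi(0)\Gamma(1-2d)\sin(\pi d)\,t^{2d-1}|\le C/t,\qquad t>0 .
\]
Also $|t^{2d-1}-j^{2d-1}|\le j^{2d-1}|j/t-1|$. For $j\ge3$ the Gamma law gives $\E T_j^{-2}\le Cj^{-2}$ and $\E(j/T_j-1)^2\le C/j$. Hence $\varsigma_j\le C(j^{2d-3/2}+j^{-1})\le Cj^{d-1}$. For the remaining $j$, use $|\sigma_X|\le C_0$.
\end{proof}

Fix an even $C^\infty$ function $\beta:\R\to[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. Define $K$ by $\beta(t)=\int K(x)e^{ixt}dx$. This is a flat-top kernel \citep{PR}: it is a Schwartz function with integral 1, and all its other moments vanish. For an integer $\tau\ge1$, put $Q=100\tau$ and $K_\tau(\nu)=\tau K(\tau\nu)e^{-Q\nu^2}$. Define
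\[
w_j=w_{-j}=\frac1{2\pi}\re\int K_\tau(\nu)(1+i\lambda+i\nu)^{j-1}d\nu\quad(1\le j\le Q),\qquad w_0=-2\sum_{j=1}^Qw_j,
\]
and $w_j=0$ for $|j|>Q$. These weights rest on the identity $e^{-t}\sum_j(1+ix)^jt^j/j!=e^{ixt}$, which underlies the Fourier method of \citet{Zhang} for Poisson mixtures. The estimator is
\[
\hat f(\lambda)=\frac1N\sum_{r=Q+1}^{n-Q}\ \sum_{|j|\le Q}w_jY_rY_{r+j},\qquad N=n-2Q .
\]

\begin{Lem}\label{weights}
Let $0<\lambda\le1/100$ and $W=e^{\lambda^2Q}$. For $1\le j\le Q$ we have $|w_j|\le CW$ and $|w_j+\dots+w_Q|\le CW/\lambda$. Moreover, the functions
\[
\omega_Q(t)=\sum_{j=1}^Qw_j\frac{e^{-t}t^{j-1}}{(j-1)!},\qquad
\omega(t)=\frac1{2\pi}\int K_\tau(\nu)\cos((\lambda+\nu)t)\,d\nu
\]
satisfy $\int_0^\infty|\omega_Q-\omega|\le Ce^{-c\tau}$.
\end{Lem}
\begin{proof}
For $0\le j\le Q$ we have $|1+i\lambda+i\nu|^j\le We^{Q\nu^2}$, which gives the first bound. A sum of at most $Q$ consecutive such powers has modulus at most $We^{Q\nu^2}\min(Q,2/|\lambda+\nu|)$. Splitting the integral at $|\nu|=\lambda/2$ gives the second bound.

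For $t\le Q/10$, we bound the tail of the exponential series:
\[
|\omega_Q(t)-\omega(t)|\le2^{-Q}\int|K_\tau(\nu)|e^{-t+2t(2+|\nu|)}d\nu\le C2^{-Q}e^{3t+t^2/Q}\le Ce^{-Q/3}.
\]
Now let $t\ge Q/10=10\tau$. We have $2\pi\omega(t)=\cos(\lambda t)\E\beta((t+Z)/\tau)$ with $Z\sim\mathcal N(0,2Q)$, so $|\omega(t)|\le e^{-(t-\tau)^2/(4Q)}\le e^{-ct}$. To bound $\omega_Q$, move the integral defining $w_{j+1}$ to the line $\im\nu=y:=1/100$. Use the Paley--Wiener bound $|K(z)|\le C(1+|z|)^{-2}e^{|\im z|}$ and, for real $\nu$, the inequality $|1-y+i\lambda+i\nu|^2\le\exp(-2y+y^2+2\lambda^2+2\nu^2)$. For $0\le j<Q$ we get
\[
|w_{j+1}|\le C\exp\big(\tau y+\tfrac32Qy^2+Q\lambda^2-jy\big)\le C\exp(0.00035\,Q-jy).
\]
Hence $|\omega_Q(t)|\le C\exp(0.00035\,Q-t(1-e^{-y}))\le Ce^{-t/200}$. Integration in $t$ ends the proof.
\end{proof}

\begin{prop}\label{upper}
Fix $\gamma>0$. If $0<\lambda\le1/100$, $\lambda\tau\ge\tau^\gamma$ and $Q\le n/4$, then
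\[
\sup_{f_X\in\F}\lambda^{4d}\,\E\big(\hat f(\lambda)-f_X(\lambda)\big)^2\le C\Big(\tau^{-2s}+\frac\tau n\,e^{300\lambda^2\tau}\Big).
\]
\end{prop}
\begin{proof}
\emph{Bias.} By Lemma~\ref{weights},
\[
w_0=-2\int_0^\infty\omega_Q=-K_\tau(\lambda)+O(e^{-c\tau})=O(\tau^{-s}).
\]
Since $\E Y_rY_{r+j}=\E\sigma_X(T_{|j|})$, it follows that
\[
\E\hat f(\lambda)=w_0\sigma_X(0)+2\int_0^\infty\sigma_X\,\omega_Q=\int f_X(\lambda+\nu)K_\tau(\nu)d\nu+O(\tau^{-s}).
\]
Take an integer $A\ge(s+1)\max(1,1/\gamma)$. For $|\nu|\le\lambda/2$, Taylor expansions of $\phi$ and of $x^{-2d}$ give
\[
f_X(\lambda+\nu)=P(\nu)+O\big(\lambda^{-2d}(|\nu|^s+|\nu/\lambda|^A)\big).
\]
Here $P$ is a polynomial of degree less than $A$, $P(0)=f_X(\lambda)$, and the coefficient of $\nu^j$ is $O(\lambda^{-2d-j})$. Expanding the Gaussian factor of $K_\tau$ shows that $\int\nu^jK_\tau(\nu)d\nu=\tau^{-j}(1_{j=0}+O(\tau^{-A}))$ for $j<A$. The integral of $(f_X(\lambda+\nu)+|P(\nu)|)|K_\tau(\nu)|$ over $|\nu|>\lambda/2$ is $O(\lambda^{-2d}\tau(\lambda\tau)^{-A})$. Therefore
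\begin{equation}\label{bias}
\int f_X(\lambda+\nu)K_\tau(\nu)d\nu=f_X(\lambda)+O(\lambda^{-2d}\tau^{-s}).
\end{equation}

\emph{Variance.} The variance is $V_1+V_2$, where $V_1$ is the value it would have if $Y$ were Gaussian and $V_2$ collects the fourth cumulants. Let $\hat w(y)=\sum_jw_je^{ijy}$ and $\mathcal K_N(x)=N^{-1}|\sum_{r=1}^Ne^{irx}|^2$. Then
\begin{align}
V_1&=\frac1N\iint_{[-\pi,\pi]^2}\mathcal K_N(x+y)\big(\hat w(y)^2+\hat w(x)\hat w(y)\big)f_Y(x)f_Y(y)\,dx\,dy\nonumber\\
&\le\frac2N\iint_{[-\pi,\pi]^2}\mathcal K_N(x+y)\hat w(y)^2f_Y(x)f_Y(y)\,dx\,dy.\label{gauss}
\end{align}
For $|x|<|y|/2$ we have $\mathcal K_N(x+y)\le C/|y|$. Splitting at $|x|=|y|/2$ thus gives $\int\mathcal K_N(x+y)|x|^{-2d}dx\le C|y|^{-2d}$. By Lemma~\ref{unif},
\[
V_1\le\frac CN\int_{-\pi}^\pi\hat w(y)^2|y|^{-4d}dy\le\frac{C\lambda^{-4d}}N\int_{-\pi}^\pi\hat w(y)^2\Big(1+\frac{\lambda^2}{|1-e^{iy}|^2}\Big)dy .
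\]
Since $\hat w(0)=0$, the Fourier coefficients of $\hat w(y)/(1-e^{iy})$ are the partial sums of $w$. Lemma~\ref{weights} and Parseval's identity yield $V_1\le CW^2\lambda^{-4d}Q/N$.

Conditioning on $T$, as in the Appendix of \citet{OPR}, the cumulant of $(Y_{r_1},\dots,Y_{r_4})$ is the sum over the three pairings of terms
\[
\cov\big(\sigma_X(T_{r_1}-T_{r_2}),\sigma_X(T_{r_3}-T_{r_4})\big).
\]
For the pairing $(r,r+j),(r',r'+j')$ this vanishes when $|r-r'|>2Q$. By the Cauchy--Schwarz inequality,
\[
|V_2|\le\frac{CQ}N\Big(\sum_j|w_j|\varsigma_j\Big)^2+\frac2N\sum_{h\in\mathbb Z}\Big(\sum_j|w_j|\varsigma_{h+j}\Big)^2 .
\]
The inner sum is at most $CWQ^d$ for $|h|\le2Q$, and at most $CWQ|h|^{d-1}$ otherwise. Hence $|V_2|\le CW^2Q^{1+2d}/N$. Finally $Q^{2d}\le\lambda^{-4d}W$, $N\ge n/2$ and $W^3=e^{300\lambda^2\tau}$.
\end{proof}

\section{Spectral densities hidden by the sampling}\label{s3}
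\begin{thm}\label{example}
There exist $c>0$ and $n_0$, depending only on $d,s,C_0$, with the following property. For $n\ge n_0$ and $n^{-1/3}\le\lambda\le1$, the class $\F$ contains two spectral densities $f^+,f^-$ with the same value of $\phi(0)$ such that
\[
\lambda^{2d}\big(f^+(\lambda)-f^-(\lambda)\big)\ge c\left(\frac{\lambda^2\log(\lambda^{-2}\log n)}{\log^2n}\right)^{s},
\]
while the two laws of $(Y_1,\dots,Y_n)$ are within $1/n$ in total variation.
\end{thm}

We use an oscillation that is periodic in the logarithm of the frequency, so that a dilation of time changes its phase. A short stretch of Poisson times can absorb the required dilation, whereas the whole sample cannot. The proof reduces the whole sample to short stretches. It adapts two devices from statistical mechanics: the cluster expansion (see \citealp{FV}, Chapter 5) and the complex translation of \citet{MS}.

\subsection{The construction}
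Let $B\ge400$ be a constant, to be chosen large. The constants $C,c$ in the estimates below do not depend on $B$, and $n$ is taken large once $B$ is fixed. Put
\begin{gather*}
k=\left\lceil\frac{40\log n}{\log(\lambda^{-2}\log n)}\right\rceil,\qquad\tau=\frac{Bk\log n}{\lambda^2},\qquad L=\lambda\tau,\\
m=\lceil30\tau\rceil,\qquad v=\frac{10\log n}L,\qquad\eta=\tau^{-1/5}.
\end{gather*}
Uniformly in $\lambda$ we have $k=o(\log n)$, $B\log n\le L\le m\le n$, $v\le1/40$, and
\begin{equation}\label{param}
\lambda^{-2}\le\tau,\qquad\tau^k\ge n^{40},\qquad Lv^2\le\tfrac1{10}\log\tau,\qquad kmv^2\le CB^{-1}\log n .
\end{equation}
Define the entire function
\[
b(z)=\sqrt{L/2\pi}\int\beta(y)e^{-L(z-y)^2/2}dy .
\]
Then $b(0)\ge1/2$ and, for real $y,y'$,
\begin{equation}\label{b}
|b(y+iy')|\le e^{Ly'^2/2}b(y),\qquad|b^{(j)}(y)|\le\|\beta^{(j)}\|_\infty\,e^{-L(|y|-1)_+^2/2}.
\end{equation}
With $\varepsilon=c_0\tau^{-s}$, $0<c_0\le1$, let
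\[
f_*(x)=\frac{|x|^{-2d}}{1+|x|},\qquad
f_\theta(x)=f_*(x)+\varepsilon|x|^{-2d}\,b\Big(\log\frac{|x|}\lambda\Big)\cos\Big(L\log\frac{|x|}\lambda+\theta\Big).
\]
By \eqref{b}, for $j\le s_0+1$ the $j$th derivative of $x^{2d}(f_\theta-f_*)$ on $(0,\infty)$ is at most $C\varepsilon\tau^j(1+x)^{-2}$ in modulus and tends to 0 at the origin. Since $s\ge1$, we can fix $c_0$ so that $x^{2d}f_\theta(x)$ decreases from 1 to 0. Its H\"older norm is bounded, because $\min(\tau^{s_0},\tau^{s_0+1}h)\le\tau^sh^{s-s_0}$ for $h>0$. Hence $c_1f_\theta\in\F$ for a constant $c_1>0$.

We take $f^+=c_1f_0$ and $f^-=c_1f_\pi$. Then $\lambda^{2d}(f^+-f^-)(\lambda)\ge c_1\varepsilon$, which is the separation claimed once $B$ is fixed. The factor $c_1$ does not affect total variation, so we drop it.

Let $\sigma_*$ be the covariance function of $f_*$. That of $f_\theta$ is $\sigma_*(t)+\delta(t;0,\theta)$, where for complex $z,\alpha$
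\[
\delta(t;z,\alpha)=2\varepsilon e^{-(1-2d)z}\int_0^\infty\cos(xt)\,x^{-2d}\,b\Big(\log\frac x\lambda-z\Big)\cos\Big(L\log\frac x\lambda+\alpha\Big)dx .
\]
A change of variable gives the identity on which the proof rests:
\begin{equation}\label{key}
\delta(e^ut;0,\alpha)=\delta(t;u,\alpha-Lu),\qquad u\in\R .
\end{equation}
We call $(z,\alpha)$ \emph{admissible} if $|\re z|\le1/40$, $|\im z|\le v$ and $|\im\alpha|\le1$. We write $\mathcal H^j$ for the $L^2$ Sobolev space of order $j$ on $\R$. The next three lemmas are proved in the Appendix.

\begin{Lem}\label{chirp}
For admissible $(z,\alpha)$ we have $\sqrt m\,\|\delta(\cdot\,;z,\alpha)\|_{\mathcal H^2}\le C\eta$. For real $\theta$, $|t|\ge m/2$ and $j\le2$ we have $|\partial_t^j\delta(t;0,\theta)|\le Ce^{-L/5}$.
\end{Lem}

Given times $t_1<\dots<t_n$, let $\Sigma=(\sigma_*(t_j-t_l))_{j,l}$. For a matrix $D$, write $\widetilde D=\Sigma^{-1/2}D\Sigma^{-1/2}$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a kernel $F\in\mathcal H^1\otimes\mathcal H^1$, write $[F]=(F(t_j,t_l))_{j,l}$ and
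\[
\|F\|_\otimes^2=\iint\big(|F|^2+|\partial_1F|^2+|\partial_2F|^2+|\partial_1\partial_2F|^2\big).
\]
For a complex symmetric matrix $S$ with positive definite real part, let
\[
p_S(y)=(2\pi)^{-n/2}(\det S)^{-1/2}\exp(-y^\top S^{-1}y/2),\qquad y\in\R^n,
\]
the square root being continued from the real matrices.

\begin{Lem}\label{matrix}
The following hold, with $C$ independent of $n$ and of the times.
\begin{itemize}
\item[(i)] For $g\in\mathcal H^1$, $\ |\Sigma^{-1/2}(g(t_j))_j|^2\le C\int|\hat g|^2/f_*\le C\|g\|_{\mathcal H^1}^2$.
\item[(ii)] Let $F=\sum_pF_p$ be a finite sum, where $F_p$ is supported in $I_p\times I_p$ and the intervals $I_p$ have disjoint interiors. Then $\|\widetilde{[F]}\|\le C\max_p\|F_p\|_\otimes$ and $\|\widetilde{[F]}\|_2^2\le C\sum_p\|F_p\|_\otimes^2$.
\item[(iii)] The map $S\mapsto p_S\in L^1(\R^n)$ is holomorphic. If $D$ is complex symmetric and $\|\widetilde D\|\le1/2$, then $\|p_{\Sigma+D}\|_{L^1}\le\exp(\|\im\widetilde D\|_2^2)$. If $D_1,D_2$ are two such matrices and are real, then $\|p_{\Sigma+D_1}-p_{\Sigma+D_2}\|_{L^1}\le C\|\widetilde D_1-\widetilde D_2\|_2$.
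\end{itemize}
\end{Lem}

The last lemma controls the long memory part under a complex dilation of one stretch of time.

\begin{Lem}\label{dilate}
The function $\sigma_*$ extends holomorphically from $(0,\infty)$ to the right half plane. Let $I$ be an interval of length $M\ge1$ with at most $M$ of the $t_j$ in its interior. Let $\zeta=e^z$ on $I$ and $\zeta=1$ elsewhere. Let $\Sigma(z)$ be the symmetric matrix with entries $\sigma_*(\int_{t_j}^{t_l}\zeta)$ for $j\le l$. Then, for $|z|\le1/20$,
\[
\|\widetilde{\Sigma(z)}-\mathrm{Id}\|\le1/8,\qquad\|\im\widetilde{\Sigma(z)}\|_2^2\le CM(\im z)^2 .
\]
\end{Lem}

\subsection{Proof of Theorem~\ref{example}}
\paragraph{Step 1: Cutting the perturbation into blocks.}
Extend $(T_j)$ to $j\in\mathbb Z$ with independent exponential gaps, and define the knots $\kappa_j=T_{jm}$. Let $e_j$ be the function that is affine between consecutive knots, equal to 1 at $\kappa_j$ and to 0 at the other knots. For $p\in\mathcal P=\{-1,0,\dots,\lceil n/m\rceil\}$ put
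\[
\chi_p=\sum_{j=5p}^{5p+4}e_j,\qquad\chi_p^+=\sum_{j=5p-2}^{5p+6}e_j,\qquad
\Theta_p(t,t')=\frac{\chi_p(t)\chi_p^+(t')+\chi_p^+(t)\chi_p(t')}2 .
\]
The kernel $\Theta_p$ is supported in $I_p\times I_p$, where $I_p=[\kappa_{5p-3},\kappa_{5p+7}]$. The interiors of $I_p$ and $I_{p'}$ are disjoint when $|p-p'|\ge2$.

Let $G$ be the event that all spacings between consecutive knots in $\bigcup_pI_p$ lie in $[m/2,2m]$. Let $G_0\subset G$ be the event that they all lie in $[0.98m,1.02m]$. By Chernoff's bound, $\mathbb P(G_0^c)\le Cne^{-cm}\le n^{-5}$ for $B$ large.

With $t_j=T_j$, define the symmetric matrices
\[
A_p(z,\alpha)=[\Theta_p(t,t')\delta(t-t';z,\alpha)].
\]
On $G$, the functions $\Theta_p$, $\partial_1\Theta_p$, $\partial_2\Theta_p$ and $\partial_1\partial_2\Theta_p$ are bounded by a constant, and $|I_p|\le20m$. By Lemma~\ref{chirp}, the kernel of $A_p$ has norm at most $C\eta$ for admissible arguments. Apply Lemma~\ref{matrix}(ii) to even and odd $p$ separately. For complex $\xi_p$ and admissible arguments, which may depend on $p$, we get on $G$
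\begin{equation}\label{blocks}
\Big\|\sum_p\xi_p\widetilde A_p\Big\|\le C\eta\max_p|\xi_p|,\qquad\Big\|\sum_p\xi_p\widetilde A_p\Big\|_2^2\le C\eta^2\sum_p|\xi_p|^2 .
\end{equation}

Let $S(\theta)=\Sigma+\sum_pA_p(0,\theta)$. The covariance matrix of $(Y_1,\dots,Y_n)$ given $T$ is $S(\theta)+[F]$, where
\[
F(t,t')=\psi(t)\psi(t')\Big(1-\sum_p\Theta_p(t,t')\Big)\delta(t-t';0,\theta)
\]
and $\psi$ is the 1-Lipschitz function equal to 1 on $[0,T_n]$ and to 0 outside $[-1,T_n+1]$. On $G$, if $\chi_p(t)\ne0$ and $|t-t'|\le m/2$, then $\chi_p^+(t')=1$. Also $\sum_p\chi_p=1$ on the support of $\psi$. Thus $F$ vanishes for $|t-t'|\le m/2$. Since $T_n\le4n$ on $G$, Lemma~\ref{chirp} gives $\|F\|_\otimes\le Cne^{-L/5}$. By Lemma~\ref{matrix}, the density of $(Y_1,\dots,Y_n)$ under $f_\theta$ is within $Cn^{-5}$ in $L^1$ of $\E[1_Gp_{S(\theta)}]$. It is therefore enough to prove that, for every real $\theta$,
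\begin{equation}\label{goal}
\Big\|\E\Big[1_G\frac d{d\theta}p_{S(\theta)}\Big]\Big\|_{L^1}\le n^{-2}.
\end{equation}

\paragraph{Step 2: An exact expansion.}
A \emph{run} is a nonempty set $J$ of consecutive elements of $\mathcal P$. For fixed $\theta$ define, on $G$,
\begin{align*}
S_J(\xi,\alpha)&=\Sigma+\sum_{p\in J}\xi_pA_p(0,\alpha)+\sum_{\mathrm{dist}(p,J)\ge2}A_p(0,\theta),\\
h_J(\alpha)&=\sum_{\xi\in\{0,1\}^J}(-1)^{|J|-\sum_p\xi_p}\;p_{S_J(\xi,\alpha)} .
\end{align*}
The blocks adjacent to $J$ are absent from $S_J$. We claim that
\begin{equation}\label{expansion}
\frac d{d\theta}p_{S(\theta)}=\sum_Jh_J'(\theta),
\end{equation}
where the prime is the derivative in $\alpha$.

Indeed, let $h(\xi,\vartheta)$ be the Gaussian density with covariance $\Sigma+\sum_{p\in\mathcal P}\xi_pA_p(0,\vartheta_p)$. Let $O_p$ denote evaluation at $\xi_p=0$, and let $\nabla_p$ denote evaluation at $\xi_p=1$ minus $O_p$. Then
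\[
h(\mathbf 1,\vartheta)=\prod_p(\nabla_p+O_p)\,h=\sum_{U\subset\mathcal P}\ \prod_{p\in U}\nabla_p\prod_{p\notin U}O_p\ h .
\]
The term indexed by $U$ depends only on the phases $\vartheta_p$ with $p\in U$. On this term, $\sum_p\partial_{\vartheta_p}$ is the sum, over the maximal runs $J$ of $U$, of $\sum_{p\in J}\partial_{\vartheta_p}$. Now fix $J$ and sum over all $U$ having $J$ as a maximal run. The elements of $J$ carry $\nabla_p$ and its neighbours carry $O_p$. Every other index carries $\nabla_p+O_p$, which is evaluation at 1. Setting all phases equal to $\theta$ gives \eqref{expansion}.

There are at most $n^2$ runs, so \eqref{goal} will follow from
\begin{equation}\label{each}
\big\|\E[1_Gh_J'(\theta)]\big\|_{L^1}\le n^{-4}\qquad\text{for every run }J.
\end{equation}

\paragraph{Step 3: Long runs.}
Let $\rho=c/\eta$ with $c$ small. By \eqref{blocks} and Lemma~\ref{matrix}(iii), on $G$ we have $\|p_{S_J(\xi,\alpha)}\|_{L^1}\le e^{|J|}$ for all complex $|\xi_p|\le\rho$ and $|\im\alpha|\le1$. Here we use that only the blocks in $J$ contribute to the imaginary part. A function $g$ holomorphic on the disc of radius $\rho$ satisfies $\|g(1)-g(0)\|\le\sup\|g\|/(\rho-1)$. Apply this to each $\xi_p$, and then Cauchy's inequality to $\alpha$. For large $n$ we obtain, on $G$,
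\begin{equation}\label{long}
\|h_J'(\theta)\|_{L^1}\le(C\eta)^{|J|}\le\tau^{-|J|/10}.
\end{equation}
By \eqref{param}, this proves \eqref{each} when $|J|>k$.

\paragraph{Step 4: Short runs.}
Let $|J|\le k$. The interval $I=\bigcup_{p\in J}I_p$ consists of $M=5(|J|+1)m\le10km$ consecutive gaps of $T$, with nonrandom indices. Write its length as $Me^u$. A sum of independent standard exponential variables is independent of their proportions. Hence $u$ is independent of the $\sigma$-field $\mathcal G$ generated by the proportions of the gaps inside $I$ and by the gaps outside $I$. Its density is
\[
g_M(u)=M^M\exp(Mu-Me^u)/\Gamma(M).
\]
For $|u|\le1/40$ and $|y|\le v$, a direct computation and Stirling's formula give
\begin{equation}\label{gamma}
|g_M(u+iy)|\le e^{Mv^2}g_M(u),\qquad g_M(\pm1/40)\le Ce^{-cm}.
\end{equation}

Let $T^0$ be the configuration in which the gaps inside $I$ are multiplied by $e^{-u}$. It is $\mathcal G$-measurable. Let $G_J\in\mathcal G$ be the event that its knot spacings, with the same indices as in $G$, lie in $[0.9m,1.1m]$. Then
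\[
G_0\subset G_J\cap\{|u|\le1/40\}\subset G .
\]
By \eqref{long}, replacing $G$ by the middle event changes the left side of \eqref{each} by at most $n^{-5}$. We work on that event.

Consider the passage from $T^0$ to $T$. The knots move with the sampling points, so every value $\Theta_p(T_j,T_l)$ is unchanged. If $\mathrm{dist}(p,J)\ge2$, the interval $I_p$ is only translated, so $A_p$ is unchanged. If $p\in J$, every lag that enters $A_p$ is multiplied by $e^u$. By \eqref{key}, $S_J(\xi,\alpha)=\mathsf S_\xi(u,\alpha-Lu)$, where
\[
\mathsf S_\xi(z,\alpha)=\Sigma(z)+\sum_{p\in J}\xi_pA_p(z,\alpha)+\sum_{\mathrm{dist}(p,J)\ge2}A_p(0,\theta)
\]
and all matrices on the right are computed from $T^0$. Consequently
\[
h_J(\alpha)=\Phi(u,\alpha-Lu),\qquad\Phi(z,\alpha)=\sum_{\xi\in\{0,1\}^J}(-1)^{|J|-\sum_p\xi_p}\;p_{\mathsf S_\xi(z,\alpha)} .
\]
For admissible $(z,\alpha)$, Lemma~\ref{dilate} and \eqref{blocks}, applied to $T^0$, give
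\[
\|\widetilde{\mathsf S}_\xi-\mathrm{Id}\|\le1/8+C\eta\le1/2,\qquad\|\im\widetilde{\mathsf S}_\xi\|_2^2\le CMv^2+Ck\eta^2 .
\]
So $\Phi$ is $\mathcal G$-measurable, holomorphic on the admissible set and $2\pi$-periodic in $\alpha$. By Lemma~\ref{matrix}(iii), \eqref{param} and $k=o(\log n)$, for $B$ and $n$ large,
\begin{equation}\label{Phi}
e^{Mv^2}\|\Phi(z,\alpha)\|_{L^1}\le2^k\exp(CB^{-1}\log n+Ck\eta^2)\le n .
\end{equation}

Expand $\Phi(z,\alpha)=\sum_{q\in\mathbb Z}\Phi_q(z)e^{iq\alpha}$. Since \eqref{Phi} holds for $|\im\alpha|\le1$, we have $e^{Mv^2}\|\Phi_q(z)\|_{L^1}\le ne^{-|q|}$. Differentiation in $\alpha$ removes the term $q=0$. Thus, on $G_J$,
\[
\E\big[1_{|u|\le1/40}\,h_J'(\theta)\mid\mathcal G\big]=\sum_{q\ne0}iqe^{iq\theta}\int_{-1/40}^{1/40}\Phi_q(u)e^{-iqLu}g_M(u)\,du .
\]
Replace the segment of integration by the other three sides of the rectangle whose opposite side lies on $\im z=-v\,\mathrm{sign}(q)$. On that side $|e^{-iqLz}|=e^{-|q|Lv}\le n^{-10}$. On the vertical sides $|e^{-iqLz}|\le1$. By \eqref{gamma}, the sum has $L^1$ norm at most $Cn(n^{-10}+e^{-cm})$, which is less than $n^{-5}$ for $B$ and $n$ large. This proves \eqref{each}, and hence the theorem. \qed

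\section{Minimax rates near the origin}\label{s4}
We use Le Cam's two point bound (see \citealp{Tsy}, Chapter 2). If two parameter values differ by $\Delta$ and the corresponding laws are at total variation distance $\epsilon$, then every estimator has mean absolute error at least $\Delta(1-\epsilon)/2$ under one of them.

\subsection{Recorded sampling times}
The next proposition is the benchmark. Its rate is the classical one, and its estimator is of the type studied by \citet{M78}.

\begin{prop}\label{times}
If $\lambda=n^{-a}$ with $0<a<1/(2s+1)$, then $R_n^T(\lambda)\asymp n^{-s/(2s+1)}$.
\end{prop}
\begin{proof}
In this proof $\tau=n^{1/(2s+1)}$, so that $\lambda\tau$ is a positive power of $n$.

\emph{Lower bound.} Let $\bar f(x)=f_*(x)+\varepsilon|x|^{-2d}\beta(\tau(|x|-\lambda))$ with $\varepsilon=c_0\tau^{-s}$. As in Section~\ref{s3}, a fixed multiple of the pair $f_*,\bar f$ lies in $\F$ if $c_0$ is small. Given $T$, the covariance matrices are $\Sigma$ and $\Sigma+D$, with $0\le D\le3\varepsilon\Sigma$. The conditional Kullback divergence is at most $\|\widetilde D\|_2^2/4\le\varepsilon\tr\widetilde D$, and
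\[
\tr\widetilde D=\int(\bar f-f_*)(x)\,\big|\Sigma^{-1/2}(e^{ixT_j})_j\big|^2dx .
\]
Apply Lemma~\ref{matrix}(i) to $g(t)=e^{ixt}\beta(t/(2T_n+2n))$. For $1/n\le|x|\le2$, it bounds the squared norm by $C(T_n+n)|x|^{2d}$. The divergence between the laws of $(T_j,Y_j)_{j\le n}$ is thus at most $C\varepsilon^2n/\tau=Cc_0^2$. For $c_0$ small, Pinsker's inequality and the two point bound apply.

\emph{Upper bound.} Let $N=n/4$, $\omega_0(t)=(2\pi)^{-1}\cos(\lambda t)\beta(t/\tau)$, and
\[
h(t,t')=N^{-1}1_{[\tau,\tau+N]}(t)\,\omega_0(t'-t)X_tX_{t'},\qquad\check f=\sum_{j,l\ge1,\ j\ne l}h(T_j,T_l).
\]
This is a function of the first $n$ observations unless $T_n\le n/2$. That event has probability at most $e^{-cn}$, and on it we estimate by 0.

We have $\E(\check f\mid X)=\iint h$ and $\E\check f=\int f_X(\lambda+\nu)\tau K(\tau\nu)d\nu$. The proof of \eqref{bias} bounds the bias by $C\lambda^{-2d}\tau^{-s}$. The computation \eqref{gauss}, with the Fej\'er kernel of the real line, gives
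\[
\var\Big(\iint h\Big)\le\frac CN\int\hat\omega_0(y)^2f_X(y)\min(|y|^{-2d},N)\,dy\le C\lambda^{-4d}\frac\tau n .
\]
The last step holds because $\int\hat\omega_0^2\le C\tau$ and $\hat\omega_0$ is smaller than any power of $1/n$ on $|y|\le\lambda/2$. Finally, the variance formula for a double sum over Poisson points gives
\[
\var(\check f\mid X)\le2\iint h^2+2\int\Big(\int h\,dt'\Big)^2dt+2\int\Big(\int h\,dt\Big)^2dt' .
\]
The first term has mean at most $C\tau/n$. Each inner integral has the form $N^{-1}X_t\int_{I}\omega_0(u)X_{t+u}du$ for an interval $I$, and vanishes for $t\notin[0,n/2]$. Integration by parts bounds the Fourier transform of $\omega_01_I$ by $C/\lambda$ on $|y|\le\lambda/2$. Hence the Gaussian integral over $I$ has variance at most $C\lambda^{-1-2d}+C\lambda^{-2d}\tau\le C\lambda^{-2d}\tau$. Altogether $\var\check f\le C\lambda^{-4d}\tau/n$.
\end{proof}

\subsection{Unobserved sampling times}
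\begin{thm}\label{main}
Assume $H_X$, $H_T$ and $H_s$, and let $\lambda=n^{-a}$. As $n\to\infty$,
\[
R_n(\lambda)\asymp\begin{cases}
\left(\dfrac{\lambda^2}{\log n}\right)^s&\text{if }\ 0<a<\dfrac1{4s+2},\\[3mm]
n^{-s/(2s+1)}&\text{if }\ \dfrac1{4s+2}\le a<\dfrac1{2s+1}.
\end{cases}
\]
In particular, for $0<a<1/(2s+1)$, the ratio $R_n(\lambda)/R_n^T(\lambda)$ is bounded if and only if $a\ge1/(4s+2)$.
\end{thm}
\begin{proof}
\emph{Case 1: $a<1/(4s+2)$.} We have $\log(\lambda^{-2}\log n)\ge2a\log n$, so Theorem~\ref{example} and the two point bound give the lower bound. For the upper bound, apply Proposition~\ref{upper} with $\gamma=1/2$ and $\tau=\lceil\epsilon\lambda^{-2}\log n\rceil$, where $0<300\epsilon<1-(4s+2)a$. Then $\tau^{2s+1}e^{300\lambda^2\tau}/n\to0$, so the risk is $O(\tau^{-s})$.

\emph{Case 2: $a\ge1/(4s+2)$.} The lower bound follows from $R_n\ge R_n^T$ and Proposition~\ref{times}. For the upper bound, apply Proposition~\ref{upper} with $\gamma=1-(2s+1)a$ and $\tau=\lceil n^{1/(2s+1)}\rceil$, for which $\lambda^2\tau\le2$.
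\end{proof}

\begin{Cor}\label{fixed}
Under the same assumptions, for fixed $0<\lambda\le1/100$ and large $n$,
\[
c\Big(\frac{\lambda^2\log\log n}{\log^2n}\Big)^s\le R_n(\lambda)\le C\Big(\frac{\lambda^2}{\log n}\Big)^s .
\]
\end{Cor}
\begin{proof}
Use Theorem~\ref{example}, and Proposition~\ref{upper} with $\gamma=1/2$ and $\tau=\lceil\lambda^{-2}(\log n)/600\rceil$.
\end{proof}

\begin{remm}
For Lipschitz $\phi$ the transition occurs at $\lambda=n^{-1/6}$, that is, at Fourier frequencies with index of order $n^{5/6}$. The lower bounds remain valid when $d$ and $\phi(0)$, and hence the long run variance, are known. The estimator of Section~\ref{s2} uses neither, although its tuning depends on $s$. It is quadratic in the data, so higher order statistics cannot improve the rate in the range of Theorem~\ref{main}. Whether they can do so at a fixed frequency is left open, since the two bounds of Corollary~\ref{fixed} do not match.
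\end{remm}

\section*{Appendix: Proofs of Lemmas \ref{chirp}, \ref{matrix} and \ref{dilate}}
\begin{proof}[Proof of Lemma~\ref{chirp}]
By Plancherel's identity, the substitution $x=\lambda e^y$, \eqref{b} and \eqref{param},
\[
m\|\delta(\cdot\,;z,\alpha)\|_{\mathcal H^2}^2\le C\tau\varepsilon^2\lambda^{1-4d}e^{Lv^2}\le C\tau^{-1}\lambda^{-1}\tau^{1/10}\le C\tau^{-2/5}.
\]
For the second bound take $t\ge m/2\ge15\tau$. The derivative is a linear combination, with bounded coefficients, of the four integrals
\[
\int_0^\infty e^{\pm ixt}x^{j-2d}\,b(\log(x/\lambda))\,(x/\lambda)^{\pm iL}dx .
\]
Rotate the half line to $x=\lambda e^{y\pm i/4}$, $y\in\R$, with the sign of the first exponent. The decay in \eqref{b} justifies this, and bounds each integral by
\[
\int e^{(j+1-2d)y}\exp\Big(\frac{9L}{32}-\lambda te^y\sin\frac14-\frac L2(|y|-1)_+^2\Big)dy .
\]
For $y\le-2$ we have $L(|y|-1)^2/2\ge L/2$. For $y\ge-2$ we have $\lambda te^y\sin(1/4)\ge15Le^{-2}\sin(1/4)\ge L/2$. In both ranges the remaining factors in $y$ have a bounded integral, which gives the bound $Ce^{-7L/32}$.
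\end{proof}

\begin{proof}[Proof of Lemma~\ref{matrix}]
(i) For $y\in\mathbb C^n$, Fourier inversion and the Cauchy--Schwarz inequality give
\[
\Big|\sum_jy_jg(t_j)\Big|^2\le C\int\frac{|\hat g|^2}{f_*}\ \int\Big|\sum_jy_je^{ixt_j}\Big|^2f_*(x)dx=C\,(y^*\Sigma y)\int\frac{|\hat g|^2}{f_*}.
\]
Moreover $1/f_*(x)\le2(1+x^2)$.

(ii) Let $\mathcal R:\mathcal H^1\to\mathbb C^n$ be the bounded map of (i). Identify $F$ with a Hilbert--Schmidt operator on $\mathcal H^1$, of Hilbert--Schmidt norm $\|F\|_\otimes$. Then $\widetilde{[F]}=\mathcal RF\mathcal R^*$. The subspaces of functions supported in the intervals $I_p$ are mutually orthogonal in $\mathcal H^1$. So $F$ is block diagonal with blocks $F_p$, and both bounds follow.

(iii) The function $p_S(y)$ is holomorphic in $S$ and, locally in $S$, dominated by an integrable function of $y$. This gives holomorphy in $L^1$. Write $S=U+iV$, and let $\beta_j$ be the eigenvalues of $U^{-1/2}VU^{-1/2}$. A real linear change of variables turns $S$ into $\mathrm{diag}(1+i\beta_j)$. Therefore
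\[
\|p_S\|_{L^1}=\prod_j(1+\beta_j^2)^{1/4}\le\exp\big(\tfrac14\|U^{-1/2}VU^{-1/2}\|_2^2\big).
\]
For $S=\Sigma+D$ we have $U\ge\Sigma/2$, which gives the stated bound. The last assertion follows from Pinsker's inequality, since the Kullback divergence between the two Gaussian laws is at most $C\|\widetilde D_1-\widetilde D_2\|_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dilate}]
For $t>0$, rotate the integral in $\sigma_*(t)=2\re\int_0^\infty e^{ixt}f_*(x)dx$ to the imaginary axis. This gives
\[
\sigma_*(t)=\int_0^\infty e^{-\nu t}\mu(d\nu),\qquad\mu(d\nu)=2\nu^{-2d}\,\frac{\sin\pi d+\nu\cos\pi d}{1+\nu^2}\,d\nu .
\]
The measure $\mu$ is positive and finite. So $\sigma_*$ is a superposition of Ornstein--Uhlenbeck covariances, as in \citet{BN}, and it extends to $\re t>0$.

\emph{Operator norm.} Let $|z|\le1/10$ and $\rho=e^{1/10}-1$, so that $|\zeta^{\pm1}-1|\le\rho$. Fix $\nu>0$. Let $\Gamma_\zeta$ be the symmetric kernel equal to $\exp(-\nu\int_t^{t'}\zeta)$ for $t\le t'$. On $\mathcal H^1$ define
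\[
\mathcal E_\zeta(g,h)=\frac12\int\Big(\frac{g'h'}{\nu\zeta}+\nu\zeta gh\Big),\qquad\|g\|_{\mathcal E}^2=\mathcal E_1(g,\bar g).
\]
Then $|(\mathcal E_\zeta-\mathcal E_1)(g,h)|\le\rho\|g\|_{\mathcal E}\|h\|_{\mathcal E}$. Integrating on each side of $t$ shows that $\mathcal E_\zeta(\Gamma_\zeta(t,\cdot),h)=h(t)$. For $x\in\mathbb C^n$, put $g_x^\zeta=\sum_jx_j\Gamma_\zeta(t_j,\cdot)$. We get $\|g_x^1\|_{\mathcal E}^2=x^*[\Gamma_1]x$ and
\[
(1-\rho)\|g_x^\zeta\|_{\mathcal E}^2\le\big|\mathcal E_\zeta(g_x^\zeta,\overline{g_x^\zeta})\big|=\big|\mathcal E_1(g_x^1,\overline{g_x^\zeta})\big|\le\|g_x^1\|_{\mathcal E}\|g_x^\zeta\|_{\mathcal E}.
\]
It follows that
\[
\big|x^\top[\Gamma_\zeta-\Gamma_1]y\big|=\big|(\mathcal E_1-\mathcal E_\zeta)(g_x^\zeta,g_y^1)\big|\le\frac\rho{1-\rho}\,(x^*[\Gamma_1]x)^{1/2}(y^*[\Gamma_1]y)^{1/2}.
\]
Now $\rho/(1-\rho)<1/8$. Integrating against $\mu$ and using the Cauchy--Schwarz inequality proves the first bound for $|z|\le1/10$.

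\emph{Hilbert--Schmidt norm.} Let $|z|\le1/20$ and $V=\im\Sigma(z)$. The matrix $\Sigma(z)$ is holomorphic in $z$ and real for real $z$, so Cauchy's inequality gives $\|\widetilde V\|\le C|\im z|$. Write $I=[t_-,t_+]$. Let $g_\nu^-(t)=e^{-\nu(t_--t)}$ for $t\le t_-$ and $g_\nu^-(t)=(1-t+t_-)_+$ for $t>t_-$. Let $g_\nu^+$ be its reflection about the midpoint of $I$, and set
\[
V_0=\int\im\big(e^{-\nu Me^z}\big)\,\big[g_\nu^-(t)g_\nu^+(t')+g_\nu^+(t)g_\nu^-(t')\big]\,\mu(d\nu).
\]
The $(j,l)$ entries of $V$ and $V_0$ agree unless $t_j$ or $t_l$ is interior to $I$. Hence $V-V_0$ has rank at most $2M$. We also have
\[
\|g_\nu^\pm\|_{\mathcal H^1}^2\le C(\nu+1/\nu),\qquad|\im e^{-\nu Me^z}|\le2\nu M|\im z|\,e^{-\nu/2}.
\]
By Lemma~\ref{matrix}(i), the trace norm of $\widetilde V_0$ satisfies $\|\widetilde V_0\|_{\rm tr}\le CM|\im z|$. Let $\Pi$ be the orthogonal projection onto the range of $\widetilde V-\widetilde V_0$. Then $(\mathrm{Id}-\Pi)\widetilde V=(\mathrm{Id}-\Pi)\widetilde V_0$, and therefore
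\[
\|\widetilde V\|_2^2=\|\Pi\widetilde V\|_2^2+\|(\mathrm{Id}-\Pi)\widetilde V\|_2^2\le2M\|\widetilde V\|^2+\|\widetilde V\|\,\|\widetilde V_0\|_{\rm tr}\le CM(\im z)^2 .\qedhere
\]
\end{proof}

\end{document}
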